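# Minimax Rates for the Density of Nonlinear Regression Observations: From Fixed Noise to No Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the regression model $Y=g(X)+\sigma e$ with $g$ unknown, a convolution estimator of the density of $Y$ can have squared error of order $n^{-1}$ when $\sigma$ is fixed, and yet be much worse than the kernel estimator when $\sigma$ is small. We study the minimax integrated squared error on an interior interval as a function of both $n$ and $\sigma\in[0,1]$. The function $g$ has $d$ arguments, Hölder smoothness $\beta>1$, and one partial derivative bounded away from zero. Let $h_n$ be the optimal kernel bandwidth in the absence of noise. For $\sigma\le h_n$ we find the minimax rate in every dimension, up to a logarithmic factor when $d=2$. For $\sigma\ge h_n$ the rate is $(n\sigma)^{-1}$, provided that $d$ is below an explicit bound and the error density is smooth enough. If in addition the design density is smoother than the gradient of $g$, the risk is not monotone in $\sigma$. The covariates then improve the rate when $\sigma$ is much larger or much smaller than $h_n$, but not when it is of order $h_n$. For $\sigma=0$ and a uniform random design, they improve the exponent in the rate if and only if $d<\beta(2\beta-1)$. The lower bound shows that the unresolved part of $g$ acts as noise even when the values of $g$ are observed exactly.

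KEY WORDS: Convolution estimator, Critical dimension, Minimax rate, Nonparametric density estimation, Small noise, Surrogate model.

## 1. Introduction

The usual estimator of the density $f_Y$ of independent and identically distributed observations $Y_1,\dots,Y_n$ is the kernel estimator

$$f^*(y)=\frac1n\sum_{i=1}^nK_h(y-Y_i),\qquad K_h(u)=h^{-1}K(u/h).\tag{1}$$

For a density of smoothness $\nu$, the best bandwidth is of order $h_n=n^{-1/(2\nu+1)}$. The mean integrated squared error (MISE) is then of order $h_n^{2\nu}=(nh_n)^{-1}$.

Suppose that each response comes with a covariate $X_i\in[0,1]^d$, and that

$$Y_i=g(X_i)+\sigma e_i,\tag{2}$$

where the pairs $(X_i,e_i)$ are independent and identically distributed, and $e_i$ is independent of $X_i$. The function $g$ and the error density $f_e$ are unknown. Støve & Tjøstheim (2007, 2012) proposed to estimate $f_Y$ by convolving the distribution of the fitted values with a density estimate of the residuals. They obtained a variance of order $n^{-1}$. The simulations in their 2007 paper also contain a striking failure. For $g(x)=x$ and normal errors, the convolution estimator lowers the MISE of (1) by 38–76% when $\sigma=1$, but raises it by 268–582% when $\sigma=0.1$.

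One would expect a covariate that almost determines the response to be especially useful. Is the failure due to the estimator or to the problem? More generally, how much can be gained from (2) at a given noise level?

Let $g$ have smoothness $\beta>1$ and one partial derivative bounded away from zero, and let the design density $f_X$ have smoothness $s$. The density of $g(X)$ then has smoothness $\nu=\min(s,\beta-1)$. With this $\nu$ in $h_n$, and with $\tau=\sigma+n^{-\beta/d}$, put

$$\rho_n(\sigma)=\begin{cases}(n\sigma)^{-1},&\sigma>h_n,\\[4pt] \min\Big\{h_n^{2\nu},\ n^{-\frac{2s}{2s+1}}+\big(\tau^2/n\big)^{\frac{2(\beta-1)}{2\beta+1}}\Big\},&\sigma\le h_n.\end{cases}\tag{3}$$

Under the assumptions of section 3 we prove that $\rho_n(\sigma)$ is a lower bound for the minimax risk, for all $\sigma\in[0,1]$ and all $d$, with a logarithmic loss when $d=2$. The bound is attained for $\sigma\le h_n$ in every dimension. It is attained for all $\sigma$ if $d<\beta(2\nu+1)$ and $f_e$ is smooth enough. Two derivatives of $f_e$ suffice when $d=1$.

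Thus no estimator improves on the rate of (1) when $\sigma$ is of the order of the bandwidth. If $s>\beta-1$ and $d<\beta(2\beta-1)$, a gain reappears at smaller noise levels, and we obtain it with a different estimator. In particular, for $\sigma=0$ and a uniform design the minimax rate is, up to a logarithmic factor when $d=2$,

$$\min\Big\{n^{-\frac{2(\beta-1)(2\beta+d)}{d(2\beta+1)}},\ n^{-\frac{2(\beta-1)}{2\beta-1}}\Big\}.\tag{4}$$

The second entry is the rate of the kernel estimator. The two entries cross at $d=\beta(2\beta-1)$.

The convolution idea goes back to Frees (1994), who treated a known function of independent variables. It was developed by Saavedra & Cao (2000), Schick & Wefelmeyer (2004) and Giné & Mason (2007). For nonparametric regression, Escanciano & Jacho-Chávez (2012) proved uniform $n^{1/2}$-consistency. Schick & Wefelmeyer (2013) proved a functional central limit theorem for monotone $g$, and made the estimator efficient by an additive correction. These regression results keep the error distribution fixed.

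The case $\sigma=0$ has been studied for computer experiments, where an estimate $\tilde g$ is called a surrogate; see Devroye, Felber & Kohler (2013) and Bott, Felber & Kohler (2015). For splines on a grid, Ditkowski, Fibich & Sagiv (2020) bound the error of the density of $\tilde g(X)$. In our notation their squared error is of order $n^{-2(\beta-1)/d}$. The first exponent in (4) is larger by the factor $(2\beta+d)/(2\beta+1)$, and we know of no earlier lower bound that matches it.

Using a surrogate as a control variate is a classical device. Giles, Nagapetyan & Ritter (2015) use its multilevel form for densities, and Blanchet et al. (2023) study its minimax properties for moments, also under small noise. The term $n^{-2s/(2s+1)}$ in (3) is the rate for the integral of a density over a hypersurface; see Chen & Gao (2025).

Section 2 defines the estimators, and section 3 gives the upper and lower bounds. Section 4 compares them with what can be done from the responses alone, and returns to the simulations mentioned above. Section 5 concludes. The proofs are in the appendix.

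## 2. The estimators

Divide the sample into four blocks $I_1,\dots,I_4$ of size $m=\lfloor n/4\rfloor$. From $I_1$ we compute a pilot estimator $\tilde g$. It is a piecewise polynomial fit at a scale $\ell$, projected on the class of admissible regression functions. The details are in Lemma 1 of the appendix. The residuals are $Z_i=Y_i-\tilde g(X_i)$.

If the residuals are smaller than the bandwidth, $K_h(y-Y_i)$ is close to $K_h(y-\tilde g(X_i))$. Most of the variance of (1) then comes from the covariates, and it can be reduced by smoothing them. This leads to the *difference estimator*

$$\hat f_D(y)=\frac1m\sum_{i\in I_2}\big\{K_h(y-Y_i)-K_h(y-\tilde g(X_i))\big\}+\int_{[0,1]^d}K_h(y-\tilde g(x))\,\hat P_X(\mathrm dx).\tag{5}$$

Here $\hat P_X$ is the empirical distribution of the $X_i$, $i\in I_2$, convolved with $K_b$ in the first coordinate only. If the distribution of $X$ is known, it is used in place of $\hat P_X$.

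For larger noise we use convolution. Errors in $\tilde g$ must now be small relative to $\sigma$, and we reduce their effect by correction terms. Define polynomials $\hat H_j$ by

$$\frac1m\sum_{l\in I_4}\hat H_j(u+Z_l)=u^j,\qquad u\in\mathbb R.\tag{6}$$

These are the Appell polynomials of the residuals. Thus $\hat H_0=1$ and $\hat H_1(u)=u-\bar Z$. When $f_e$ has $\alpha$ derivatives, the *corrected convolution estimator* is

$$\hat f_C(y)=\frac1{m^2}\sum_{i\in I_2}\sum_{l\in I_3}\sum_{j=0}^{\alpha-1}\frac{(-1)^j}{j!}\,\hat H_j(Z_i)\,K_h^{(j)}\big(y-\tilde g(X_i)-Z_l\big),\tag{7}$$

where $K_h^{(j)}$ is the $j$th derivative of $K_h$. The term $j=0$ is a split-sample version of the estimator of Støve & Tjøstheim. The term $j=1$ is of the same type as the correction of Schick & Wefelmeyer (2013).

The complete procedure is as follows.

Step 1: Compute $h_n=n^{-1/(2\nu+1)}$ and $\tau=\sigma+n^{-\beta/d}$.

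Step 2: If $\sigma>h_n$, use (7) with $\ell=\max\{(\sigma^2/n)^{1/(2\beta+d)},n^{-1/d}\}$ and $h=\sigma(n\sigma)^{-1/(2\alpha)}$.

Step 3: If $\tau\le h_n$ and $s>\beta-1$, use (5) with $\ell=n^{-1/d}$, $h=(\tau^2/n)^{1/(2\beta+1)}$ and $b=n^{-1/(2s+1)}$.

Step 4: In the remaining cases use (1) with $h=h_n$.

The smoothness indices are treated as known. Unknown $\sigma$ is dealt with in Corollary 3.

## 3. Asymptotic properties

Write $x=(x_1,z)$ with $z\in[0,1]^{d-1}$. The Hölder norm $\|\cdot\|_{C^\beta}$ bounds the derivatives up to order $\lceil\beta\rceil-1$, and the Hölder constant of the highest ones with exponent $\beta-\lceil\beta\rceil+1$. We work under four assumptions.

> **A1**: $\|g\|_{C^\beta}\le L$ with $\beta>1$, and $\partial g/\partial x_1\ge1/L$ on $[0,1]^d$. Further, $g(0,z)\le0.1$ and $g(1,z)\ge0.9$ for all $z$.
>
> **A2**: $1/L\le f_X\le L$ on $[0,1]^d$, and $\|f_X(\cdot,z)\|_{C^s}\le L$ for all $z$, where $s>0$. The value $s=\infty$ means that $X$ is known to be uniform, and $n^{-2s/(2s+1)}$ is then read as zero.
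>
> **A3**: $\mathrm Ee=0$, $\mathrm E\exp|e|\le L$, and $\|f_e^{(j)}\|_1\le L$ for $j\le\alpha$, where $\alpha\ge2$ is an integer.
>
> **A4**: $K$ is infinitely differentiable, is supported in $[-1,1]$ and has integral one. Its moments of orders $1,\dots,\lceil\max(\alpha,\beta,s)\rceil$ vanish, with $s$ left out if it is infinite.

Condition A1 is a multivariate form of the invertibility assumption of Støve & Tjøstheim (2007). We measure the error on $J=[0.4,0.6]$. The particular numbers only serve to keep $J$ away from the ends of the range of $g$, where the density of $g(X)$ need not be smooth. The exponential moment in A3 is assumed for convenience, since the proofs use finitely many moments.

The minimax risk is

$$R_n(\sigma)=\inf_{\hat f}\ \sup_{g,f_X,f_e}\mathrm{MISE}(\hat f),\qquad \mathrm{MISE}(\hat f)=\mathrm E\int_J(\hat f-f_Y)^2.$$

The supremum is over A1–A3, and the infimum is over all estimators based on the $n$ pairs. Throughout, $L$ is a fixed, sufficiently large constant and $n$ is large. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,\beta,s,\alpha,L$ and $K$, but never on $n$ or $\sigma$.

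**Theorem 1.** *Assume A1–A4, and let $d\ge1$ and $\sigma\in[0,1]$.*

*(a) If $\sigma\le h_n$, the estimator of Steps 3 and 4 has $\mathrm{MISE}\lesssim\rho_n(\sigma)$.*

*(b) If $\sigma>h_n$ and*

$$\big(n\sigma^{d/\beta}\big)^{2\alpha\beta/(2\beta+d)}\ge n\sigma,\tag{8}$$

*the estimator of Step 2 has $\mathrm{MISE}\lesssim(n\sigma)^{-1}$.*

*(c) If $\sigma>h_n$, whether or not (8) holds, the estimator (1) with $h=\sigma(n\sigma)^{-1/(2\alpha+1)}$ has $\mathrm{MISE}\lesssim(n\sigma)^{-2\alpha/(2\alpha+1)}$.*

Part (a) does not use the smoothness of $f_e$. Condition (8) says that the error of the pilot estimator is at most of the order of the bandwidth in (7).

**Theorem 2.** *Assume A1–A3. If $d\ne2$, then $R_n(\sigma)\gtrsim\rho_n(\sigma)$ for all $\sigma\in[0,1]$. If $d=2$, the same holds with $\tau=\sigma+(n\log n)^{-\beta/2}$ in (3).*

The main difficulty is the term $n^{-\beta/d}$ in $\tau$. The perturbations of $g$ that matter most for $f_Y$ are thin ridges along its level sets. For $d\ge2$ each ridge contains many design points, and for $\sigma=0$ one of them would reveal the ridge if the rest of $g$ were known. We hide the ridges behind a random function of size $n^{-\beta/d}$. The information leaked by two design points at distance $t$ grows like $t^{-2}$, which is integrable at the origin exactly when $d\ge3$. This is the source of the logarithm for $d=2$.

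The logarithm of (8) is linear in $\log\sigma$. Hence (8) holds on $[h_n,1]$ if it holds at both endpoints, that is, if

$$d<\beta(2\nu+1)\qquad\text{and}\qquad\alpha\ge\max\Big\{1+\frac d{2\beta},\ \frac{\nu(2\beta+d)}{\beta(2\nu+1)-d}\Big\}.\tag{9}$$

If $d\le\beta$, and in particular if $d=1$, then (9) holds with $\alpha=2$. The first two corollaries are now immediate.

**Corollary 1.** *Under A1–A3 and (9), $R_n(\sigma)\asymp\rho_n(\sigma)$ uniformly in $\sigma\in[0,1]$. For $d=2$ and $\sigma<n^{-\beta/2}$ this holds up to a power of $\log n$.*

**Corollary 2.** *Assume A1, and let $\sigma=0$ and $X$ be uniform. For every $\beta>1$ and $d\ge1$, the minimax risk is of the order (4), up to a power of $\log n$ when $d=2$.*

**Corollary 3.** *Under A1–A4 and (9), there is an estimator that does not depend on $\sigma$ and has $\mathrm{MISE}\lesssim\rho_n(\sigma)+n^{-1}\log\log n$ for all $\sigma\in[0,1]$.*

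The extra term in Corollary 3 does not change the rate if $s<\infty$ and $\sigma\le1/\log\log n$.

## 4. Evaluating the estimators

To measure what the covariates contribute, let $R_n^Y(\sigma)$ be the minimax risk among estimators that use only $Y_1,\dots,Y_n$.

**Theorem 3.** *Assume A1–A3, and put $\bar\sigma=\max(\sigma,h_n)$. For all $d\ge1$ and $\sigma\in[0,1]$,*

$$R_n^Y(\sigma)\gtrsim\frac1{n\bar\sigma}\Big(\frac{\bar\sigma}{h_n}\Big)^{\frac{2\nu+1}{2\alpha+2\nu+1}}.\tag{10}$$

Suppose that (9) holds, and let $\sigma$ depend on $n$. Theorems 1–3, together with the bias bound (13) below, give three cases.

1. If $\sigma/h_n\to\infty$, then $R_n/R_n^Y\to0$.
2. If $\sigma\asymp h_n$, the kernel estimator is rate optimal, also among estimators that use the covariates.
3. If $\sigma/h_n\to0$, then $R_n/R_n^Y\to0$ when $s>\beta-1$. When $s\le\beta-1$, the kernel estimator is rate optimal.

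Table 1 gives an example.

| | $\sigma=1$ | $n^{-1/6}$ | $n^{-1/3}$ | $n^{-1/2}$ | $0$ |
|---|---|---|---|---|---|
| $d=1$ | 1 | 5/6 | 2/3 | 4/5 | 2 |
| $d=3$ | 1 | 5/6 | 2/3 | 4/5 | 14/15 |
| $d=5$ | 1 | 5/6 | 2/3 | 18/25 | 18/25 |
| Responses only, at most | 20/21 | 17/21 | 2/3 | 2/3 | 2/3 |

Table 1: The exponent of $1/n$ in the minimax risk for $\beta=2$, $\alpha=9$ and a uniform design. Here $h_n=n^{-1/3}$. For $d\ge6$ the exponent is $2/3$ for all $\sigma\le h_n$.

The uncorrected convolution estimator is not optimal for small noise, even when $g$ is known. In that case it equals

$$\tilde f(y)=n^{-2}\sum_{i,l}K_h(y-g(X_i)-\sigma e_l).$$

Given the covariates, its mean is $n^{-1}\sum_ik(y-g(X_i))$, where $k(u)=\mathrm EK_h(u-\sigma e)$. The function $k$ has bounded $L^1$ norm, and its integral over a centred interval of length $O(\sigma+h)$ is at least $1/2$. The density of $g(X)$ is bounded, and it is bounded away from zero near $J$. The Cauchy–Schwarz inequality therefore gives, for small $\sigma+h$,

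$$\mathrm{var}\,\tilde f(y)\ge n^{-1}\mathrm{var}\,k(y-g(X))\gtrsim\frac1{n(\sigma+h)},\qquad y\in J.\tag{11}$$

A bandwidth suited to estimating the density of the residuals is $O(\sigma)$. With such a bandwidth and $\sigma\le h_n$, the MISE of $\tilde f$ exceeds that of (1) by at least a factor of order $h_n/\sigma$.

This suggests that the ratio of the two MISE values should roughly follow the ratio of the kernel bandwidth to $\sigma$. Table 2 examines this in the three linear normal models of Støve & Tjøstheim (2007, Table 1), with $h=1.06\,\mathrm{sd}(Y)\,n^{-1/5}$. Their normal designs do not satisfy A2, so the comparison is only an illustration. Still, the nine reported ratios are ordered exactly as $h/\sigma$ is, and they cross one near $h=\sigma$.

| Model | 1 | 1 | 1 | 3 | 3 | 3 | 2 | 2 | 2 |
|---|---|---|---|---|---|---|---|---|---|
| $n$ | 100 | 500 | 5000 | 100 | 500 | 5000 | 100 | 500 | 5000 |
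| $h/\sigma$ | 4.24 | 3.07 | 1.94 | 1.33 | 0.97 | 0.61 | 0.60 | 0.43 | 0.27 |
| MISE ratio | 6.82 | 4.86 | 3.68 | 1.69 | 1.15 | 0.67 | 0.62 | 0.40 | 0.24 |

Table 2: MISE of the convolution estimator divided by that of the kernel estimator, computed from the percentages reported by Støve & Tjøstheim (2007).

## 5. Conclusions

Under A1–A3 and (9), the value of a regression model for estimating the response density depends on how the noise level compares with the kernel bandwidth. Above the bandwidth, convolution attains the optimal risk $(n\sigma)^{-1}$. At the bandwidth, no gain in rate is possible. Below it, a gain is possible exactly when the design density is smoother than the gradient of $g$, and it is limited by the effective noise level $\sigma+n^{-\beta/d}$.

Two gaps remain. For $d=2$ and very small noise, our bounds can differ by a logarithmic factor. For $\sigma>h_n$ with (8) violated, they differ by the factor $(n\sigma)^{1/(2\alpha+1)}$, and we do not claim that either bound is sharp there. Adaptation to unknown smoothness and regression functions with critical points are also left open.

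## Appendix A: Proofs

Let $\mathcal G$ be the class of functions in A1. It is convex, and it is compact in the uniform norm. For $\gamma\in\mathcal G$, the variable $\gamma(X)$ has a density bounded by $L^2$. If $V$ has a density bounded by $L^2$ and $w$ is square integrable, the signed measure $\mathrm E[w;V\in\cdot\,]$ has the density $\mathrm E[w\mid V=v]f_V(v)$. Identifying the measure with this density, we get

$$\big\|\mathrm E[w;V\in\cdot\,]\big\|_2^2\le L^2\,\mathrm Ew^2.\tag{12}$$

Let $q$ be the density of $g(X)$, and let $u(\cdot,z)$ be the inverse of $g(\cdot,z)$. On $[0.1,0.9]$,

$$q(y)=\int f_X(u(y,z),z)\,\partial_yu(y,z)\,\mathrm dz.$$

On this interval $q$ is therefore bounded in $C^\nu$ and at least $L^{-2}$. Since $f_Y(y)=\mathrm Eq(y-\sigma e)$, we have for $h\le0.1$

$$\sup_J|K_h*f_Y-f_Y|\lesssim h^\nu+\mathrm P(\sigma|e|>0.1)\lesssim h^\nu+\sigma^\nu.\tag{13}$$

The pilot estimator must avoid logarithmic losses from gaps in the design. That this is possible in integral norms is known; see Krieg & Sonnleitner (2024) for the noiseless case. We prove the version that we need.

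**Lemma 1.** *Fix $r\ge2$. For $n^{-1/d}\le\ell\le1$ there is an estimator $\tilde g\in\mathcal G$, based on $I_1$, with*

$$\mathrm E\|\tilde g-g\|_r^r\lesssim\big\{\ell^\beta+\sigma(n\ell^d)^{-1/2}\big\}^r.$$

*Proof.* Fix a product grid of $\lceil\beta\rceil^d$ interior points of the unit cube, and a small cube of side $c$ around each point. A polynomial of degree less than $\lceil\beta\rceil$ in each variable is determined by its values on the grid. If $c$ is small, it is also determined, through a uniformly bounded linear map, by its averages under arbitrary probability measures on the small cubes. Transfer this configuration to each dyadic cube $\Omega$ by scaling.

Call $\Omega$ *full* if each of its small cubes contains at least $c^dm|\Omega|/(2L)$ design points. By Chernoff's inequality, $\Omega$ fails to be full with probability $\lesssim\exp(-c'n|\Omega|)$. For given $x$, take the smallest full dyadic cube of side at least $\ell$ that contains $x$, and call its side $\ell(x)$. Let $g_0(x)$ be the value at $x$ of the polynomial whose average over the design points in each small cube equals the average of their responses. If there is no such cube, put $g_0(x)=0$. This last event has probability $\lesssim e^{-c'n}$.

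The fit reproduces the Taylor polynomial of $g$. Given the design, the Marcinkiewicz–Zygmund inequality thus bounds the $r$th absolute moment of $g_0(x)-g(x)$ by a multiple of $\{\ell(x)^\beta+\sigma(n\ell^d)^{-1/2}\}^r$. Also $\mathrm P(\ell(x)>2^{k+1}\ell)\lesssim\exp(-c'2^{kd})$. Hence $g_0$ satisfies the stated bound. Let $\tilde g$ be the element of $\mathcal G$ nearest to $g_0$ in $L^r$. Then $\|\tilde g-g\|_r\le2\|g_0-g\|_r$. ∎

**Proof of Theorem 1.** *Parts (a) and (c).* The estimator (1) has integrated variance $\lesssim(nh)^{-1}$. By (13), its MISE at $h=h_n$ is $\lesssim h_n^{2\nu}$ whenever $\sigma\lesssim h_n$. In the cases covered by Step 4 this equals $\rho_n(\sigma)$. Indeed, either $s\le\beta-1$, or $\nu=\beta-1$ and $(\tau^2/n)^{1/(2\beta+1)}\ge h_n$.

Let $f_\sigma$ be the density of $\sigma e$. The bias of (1) has $L^2$ norm at most $\|q\|_2\|K_h*f_\sigma-f_\sigma\|_1\lesssim(h/\sigma)^\alpha$. This gives (c).

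Consider Step 3, where $\nu=\beta-1$ and $\sigma\le\tau\le h\le h_n$. Given $I_1$, the mean of (5) is

$$K_h*f_Y(y)+\int K_h(y-\tilde g(x))\{f_X^b(x)-f_X(x)\}\,\mathrm dx,$$

where $f_X^b$ is $f_X$ convolved with $K_b$ in the first coordinate. For $y\in J$ the integrand vanishes unless $\tilde g(x)\in[0.3,0.7]$. This keeps $x_1$ at distance at least $0.2/L$ from $0$ and $1$, so that $|f_X^b-f_X|\lesssim b^s$. Moreover $\int|K_h(y-\tilde g(x))|\,\mathrm dx\lesssim1$. By (13), the bias is $\lesssim h^{\beta-1}+b^s$.

The first part of (5) has expected integrated variance at most

$$m^{-1}\|K_h'\|_2^2\,\mathrm E(Y-\tilde g(X))^2\lesssim\tau^2/(nh^3),$$

by Lemma 1. In the second part, one observation $(X_{i1},z_i)$ contributes the convolution of $K_h$ with the image of $K_b(x_1-X_{i1})\,\mathrm dx_1$ under $\tilde g(\cdot,z_i)$. That image has density $O(1/b)$ and total variation $O(1)$. The second part therefore has integrated variance $\lesssim(nb)^{-1}$. Altogether,

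$$\mathrm{MISE}(\hat f_D)\lesssim h^{2(\beta-1)}+\frac{\tau^2}{nh^3}+b^{2s}+\frac1{nb},$$

where the last two terms are absent for $s=\infty$. The choices in Step 3 give (a).

*Part (b).* Here $n\sigma\ge1$, $h\le\sigma$ and $(\sigma/h)^{2\alpha}=n\sigma$. Condition (8) implies $\sigma\ge n^{-\beta/d}$. Hence $\ell=(\sigma^2/n)^{1/(2\beta+d)}$, and both terms in Lemma 1 equal

$$\ell^\beta=\sigma(n\sigma^{d/\beta})^{-\beta/(2\beta+d)}\le h.$$

Condition on $I_1$. For a new observation put $D=g(X)-\tilde g(X)$ and $Z=\sigma e+D$, and let $D'$ be an independent copy of $D$. Below we allow the implicit constants to contain a power of $1+\|\tilde g-g\|_r/h$. This power, and the orders of the moments of $D$ that we use, depend only on $\alpha$. We fix $r$ larger than all of them, so that by Lemma 1 the extra factor has bounded expectation. With this convention, $\mathrm E|D|^k\lesssim h^k$ and $\mathrm E|Z|^k\lesssim\sigma^k$ for the orders $k$ that occur.

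Let $H_j$ and $G_j$ be the Appell polynomials of $Z$ and $D$. As formal power series,

$$\sum_jH_j(u)\frac{t^j}{j!}=\frac{\exp(tu)}{\mathrm E\exp(tZ)},\qquad\sum_jG_j(u)\frac{t^j}{j!}=\frac{\exp(tu)}{\mathrm E\exp(tD)}.$$

Since $e$ and $X$ are independent, comparison of coefficients gives

$$\mathrm E[H_j(Z)\mid X]=G_j(D),\qquad\sum_{j+l=k}\frac{G_j(D)\,\mathrm E(D')^l}{j!\,l!}=\frac{D^k}{k!}.\tag{14}$$

Let $p(u)=\mathrm Ef_\sigma(u-D')$ be the density of $Z$, and put $Q_j=\mathrm E[H_j(Z);\tilde g(X)\in\cdot\,]$. By (12) and (14), $\|Q_j\|_2\lesssim h^j$. We first show that

$$\Big\|f_Y-\sum_{j<\alpha}\frac{(-1)^j}{j!}\,Q_j*p^{(j)}\Big\|_2\lesssim(h/\sigma)^\alpha=(n\sigma)^{-1/2}.\tag{15}$$

With $u=y-\tilde g(X)$, the difference at $y$ equals

$$\mathrm E\Big[f_\sigma(u-D)-\sum_{j<\alpha}\frac{(-1)^j}{j!}G_j(D)f_\sigma^{(j)}(u-D')\Big].$$

Expand each function around $u$, with an integral remainder containing $f_\sigma^{(\alpha)}$. All lower derivatives cancel by (14). What remains is a finite sum of integrals over $t\in[0,1]$, with bounded weights, of functions $\mathrm E[w\,f_\sigma^{(\alpha)}(y-V)]$. Here

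$$(w,V)=\big(D^\alpha,\ \tilde g(X)+tD\big)\quad\text{or}\quad(w,V)=\big(G_j(D)(D')^{\alpha-j},\ \tilde g(X)+tD'\big).$$

In both cases $V$ has a density bounded by $L^2$. This follows from the convexity of $\mathcal G$ in the first case and from independence in the second. Also $\mathrm Ew^2\lesssim h^{2\alpha}$ and $\|f_\sigma^{(\alpha)}\|_1\lesssim\sigma^{-\alpha}$. Now (12) and Young's inequality prove (15).

The coefficient of $u^k$ in $H_j$ is a polynomial in the moments of $Z$, homogeneous of degree $j-k$ under rescaling of $Z$. The corresponding coefficient in $\hat H_j$ is the same polynomial in the empirical moments. Its mean squared error is therefore $\lesssim\sigma^{2(j-k)}/n$, and

$$\mathrm E\hat H_j(Z)^2\lesssim\sigma^{2j},\qquad\mathrm E\{\hat H_j(Z)-H_j(Z)\}^2\lesssim\sigma^{2j}/n.\tag{16}$$

Write $\hat f_C=\sum_{j<\alpha}(-1)^j\hat Q_j*\hat p^{(j)}/j!$, where

$$\hat Q_j=\frac1m\sum_{i\in I_2}\hat H_j(Z_i)\,\delta_{\tilde g(X_i)},\qquad\hat p=\frac1m\sum_{l\in I_3}K_h(\cdot-Z_l).$$

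Let $\bar Q_j$ be the mean of $\hat Q_j$ given $I_4$, and let $\bar p=K_h*p$. By (12) and (16), $\mathrm E\|\bar Q_j-Q_j\|_2^2\lesssim\sigma^{2j}/n$. For $j<\alpha$ we have $\|f_e^{(j)}\|_\infty\le\|f_e^{(j+1)}\|_1\le L$, and so $\|\bar p^{(j)}\|_2^2\lesssim\sigma^{-2j-1}$. The difference $\hat Q_j*\hat p^{(j)}-Q_j*p^{(j)}$ is a sum of four terms. By independence of the blocks and Young's inequality, they satisfy

$$\begin{aligned}
\mathrm E\|(\hat Q_j-\bar Q_j)*\hat p^{(j)}\|_2^2&\le m^{-1}\mathrm E\hat H_j(Z)^2\,\mathrm E\|\hat p^{(j)}\|_2^2\lesssim\frac{\sigma^{2j}}n\Big(\frac1{\sigma^{2j+1}}+\frac1{nh^{2j+1}}\Big),\\
\mathrm E\|\bar Q_j*(\hat p-\bar p)^{(j)}\|_2^2&\le m^{-1}\mathrm E\|\bar Q_j\|_2^2\,\|K_h^{(j)}\|_1^2\lesssim\frac{h^{2j}+\sigma^{2j}/n}{nh^{2j}},\\
\mathrm E\|(\bar Q_j-Q_j)*\bar p^{(j)}\|_2^2&\le\mathrm E\|\bar Q_j-Q_j\|_2^2\,\|\bar p^{(j)}\|_1^2\lesssim\frac1n,\\
\|Q_j*(\bar p-p)^{(j)}\|_2^2&\lesssim h^{2j}\,h^{2(\alpha-j)}\|p^{(\alpha)}\|_1^2\lesssim(h/\sigma)^{2\alpha}.
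\end{aligned}$$

Since $(\sigma/h)^{2j+1}\le(\sigma/h)^{2\alpha}=n\sigma\le n$, each bound is $\lesssim(n\sigma)^{-1}$. Together with (15) this proves (b). ∎

**Proof of Theorem 2.** We use Assouad's method; see Tsybakov (2009, chapter 2). Let models be indexed by $\theta\in\{-1,1\}^M$, and possibly by a random nuisance function whose law does not depend on $\theta$. Let $P_\theta$ be the law of the data, averaged over the nuisance function. Write $\theta^k$ for $\theta$ with its $k$th sign reversed, and $d_H^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$. Suppose that $\omega_1,\dots,\omega_M$ are orthonormal in $L^2(J)$, and that

$$\theta_k\langle f_Y,\omega_k\rangle\ge\Delta\ \text{ in every model},\qquad\frac1M\sum_kd_H^2(P_\theta,P_{\theta^k})\le\frac14\ \text{ for every }\theta.\tag{17}$$

Then the minimax risk is at least $M\Delta^2/4$. Indeed, by Bessel's inequality each wrong sign of $\langle\hat f,\omega_k\rangle$ costs $\Delta^2$. Since total variation distance is at most $d_H$, the expected fraction of wrong signs under a uniform $\theta$ is at least $1/4$.

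Take the error density to be a fixed smooth symmetric density $f_0$ with finite Fisher information and support in $[-0.01,0.01]$. Let $h>0$ satisfy $\sigma/100\le h\le1/100$, so that $|\sigma e|\le h$. Put

$$M=\lfloor1/(50h)\rfloor,\qquad u_k=0.4+(10k-5)h,\quad k=1,\dots,M.$$

Fix a nonzero smooth $\psi\ge0$ supported in $[-1,1]$, and put $\psi_k(u)=\psi((u-u_k)/h)$. Fix a smooth $\omega$ supported in $[-3,3]$, with $\|\omega\|_2=1$, with $\omega(v)=c_0v$ on $[-2,2]$ for some $c_0>0$, and with vanishing moments of orders $0,\dots,\lceil\beta\rceil$. The functions $\omega_k(y)=h^{-1/2}\omega((y-u_k)/h)$ are orthonormal in $L^2(J)$. Below, $\varepsilon_0$ is a small constant.

*The design term.* Let $s<\infty$, $g(x)=x_1$ and

$$f_X(x)=1-a\sum_k\theta_k\psi'\Big(\frac{x_1-u_k}h\Big),\qquad0<a\le\varepsilon_0h^s.\tag{18}$$

Then A2 holds, $\theta_k\langle f_Y,\omega_k\rangle=c_0ah^{1/2}\int\psi$, and $d_H^2(P_\theta,P_{\theta^k})\lesssim nha^2$. By (17), $R_n\gtrsim\min\{h^{2s},(nh)^{-1}\}$. Taking $100h=\max(\sigma,n^{-1/(2s+1)})$ gives

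$$R_n(\sigma)\gtrsim\min\{(n\sigma)^{-1},\ n^{-2s/(2s+1)}\}.\tag{19}$$

This proves the theorem when $s\le\beta-1$. From now on $s>\beta-1$, so that $h_n=n^{-1/(2\beta-1)}$.

*The ridges.* Let $X$ be uniform and

$$g=\Lambda_\theta\circ W,\qquad W(x)=x_1+\xi(x),\qquad\Lambda_\theta(u)=u+a\sum_k\theta_k\psi_k(u),\tag{20}$$

where $0<a\le\varepsilon_0h^\beta$ and $\|\xi\|_{C^\beta}\le\varepsilon_0$. As $\beta>1$, we have $\|g-x_1\|_{C^\beta}\lesssim\varepsilon_0$, and A1 holds. The map $\Lambda_\theta$ is increasing and maps each interval $[u_k-h,u_k+h]$ onto itself. The linearity of $\omega$ on $[-2,2]$ gives the exact formula

$$\langle f_Y,\omega_k\rangle=\mathrm E\,\omega_k(W(X)+\sigma e)+c_0\theta_kah^{-3/2}\,\mathrm E\psi_k(W(X)).$$

On $[0.3,0.7]$, the density of $W(X)$ differs from one by $O(\|\xi\|_{C^\beta})$ in the norm of $C^{\beta-1}$. The vanishing moments of $\omega$ therefore give

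$$\theta_k\langle f_Y,\omega_k\rangle\ge c\,ah^{-1/2}-C\|\xi\|_{C^\beta}\,h^{\beta-1/2}.\tag{21}$$

*Ridges hidden by noise.* Let $\sigma>0$ and $\xi=0$. Given $X$, reversing $\theta_k$ shifts $Y$ by $2a\psi_k(X_1)$, where $X_1$ is here the first coordinate of $X$. Hence $d_H^2(P_\theta,P_{\theta^k})\lesssim nha^2/\sigma^2$. By (17) and (21), $R_n\gtrsim\min\{h^{2(\beta-1)},\sigma^2/(nh^3)\}$. Taking $100h=\max\{\sigma,(\sigma^2/n)^{1/(2\beta+1)}\}$ gives

$$R_n(\sigma)\gtrsim(n\sigma)^{-1}\ \text{ if }\sigma\ge h_n,\qquad R_n(\sigma)\gtrsim(\sigma^2/n)^{\frac{2(\beta-1)}{2\beta+1}}\ \text{ if }\sigma\le h_n.\tag{22}$$

*Ridges hidden by roughness.* Put $N=n^{1/d}$ if $d\ne2$, and $N=(n\log n)^{1/2}$ if $d=2$. Let

$$h_*=\min\{h_n,\ (nN^{2\beta})^{-1/(2\beta+1)}\}.$$

In view of (19) and (22), it remains to prove that

$$R_n(\sigma)\gtrsim h_*^{2(\beta-1)}\qquad\text{for }\sigma\le h_n.\tag{23}$$

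Take $h=c_1h_*$ and $a=\varepsilon_0h^\beta$, with a small constant $c_1$ to be fixed. Note that $h_*\ge\min(h_n,N^{-\beta})$. If $\sigma>100h$, then (23) therefore follows from (22). So assume $\sigma\le100h$.

For $d=1$ we have $h=c_1/n$. Take $\xi=0$. Reversing $\theta_k$ changes the data only if a design point falls in the support of $\psi_k$. Thus $d_H^2\le4nh$, and (17) and (21) give (23).

For $d\ge2$ we use the following lemma.

**Lemma 2.** *Let $d\ge2$ and $0<\varepsilon_1\le\varepsilon_0$. There is a random function $\xi$ with $\|\xi\|_{C^\beta}\le\varepsilon_1$, independent of the design and the errors, such that in the model (20)*

$$\frac1M\sum_kd_H^2(P_\theta,P_{\theta^k})\le C(\varepsilon_1)\,nha^2\big(h^{-2}+N^{2\beta}\big)+O(n^{-2}).$$

First choose $\varepsilon_1$ so small that the right side of (21) is at least $c\,ah^{-1/2}/2$. By the definition of $h_*$,

$$nha^2(h^{-2}+N^{2\beta})\le\varepsilon_0^2\big(c_1^{2\beta-1}+c_1^{2\beta+1}\big).$$

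So (17) holds for small $c_1$, and $R_n\gtrsim a^2/h^2$. This is (23). ∎

**Proof of Lemma 2.** Random regression functions that imitate noise are familiar from variance estimation; see Wang et al. (2008). Here the observations may be exact, so we need a bound on the Fisher information in the function values themselves. We obtain it by integration by parts, as in the Malliavin calculus approach of Gobet (2001).

*The prior.* Fix a smooth $\chi$ supported in $[-1,1]^d$ and equal to one on $[-1/2,1/2]^d$. Let $\lambda=(\mu,\kappa)$, where $\mu\in\mathbb Z^d\cap[-1,N+1]^d$ and $\kappa$ is a multi-index with $|\kappa|\le n$. Put

$$\varphi_\lambda(x)=\varepsilon_2N^{-\beta}2^{-|\kappa|}(Nx-\mu)^\kappa\chi(Nx-\mu),\qquad\xi=\sum_\lambda\zeta_\lambda\varphi_\lambda.$$

The $\zeta_\lambda$ are independent, with density proportional to $\exp(-\Phi)$ on $(-1,1)$, where $\Phi(t)=1/(1-t^2)$. The derivatives of $u^\kappa\chi(u)$ of a fixed order grow only polynomially in $|\kappa|$, and the supports for different $\mu$ have bounded overlap. Hence the derivatives of $\xi$ of order $j\le\lceil\beta\rceil$ are $O(\varepsilon_2N^{j-\beta})$. For a small constant $\varepsilon_2$ this gives $\|\xi\|_{C^\beta}\le\varepsilon_1$. Constants below may depend on $\varepsilon_2$.

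*A right inverse.* Condition on the design, whose points are distinct almost surely. Let $B$ be the matrix with entries $B_{i\lambda}=\varphi_\lambda(X_i)$. We construct a matrix $A$ with $BA$ equal to the identity.

Fix $i$, let $\mu(i)$ be a lattice point nearest to $NX_i$, and put $t_j=NX_j-\mu(i)$. Let $\mathcal N_i$ be the set of $j\ne i$ with $t_j\in[-1,1]^d$, and let $r_{ij}=N|X_i-X_j|$. Consider the polynomial

$$\pi_i(u)=\prod_{j\in\mathcal N_i}\frac{(u-t_j)\cdot(t_i-t_j)}{|t_i-t_j|^2}.$$

The function $(\pi_i\chi)(Nx-\mu(i))$ equals one at $X_i$ and zero at the other design points. Define $A_{\lambda i}$ by writing this function as $\sum_\lambda A_{\lambda i}\varphi_\lambda$, using only indices with $\mu=\mu(i)$. Then $BA$ is the identity.

The norm $\sum_\kappa2^{|\kappa|}|c_\kappa|$ on polynomials $\sum_\kappa c_\kappa u^\kappa$ is submultiplicative, and the $j$th factor of $\pi_i$ has norm at most $C/r_{ij}$. Thus

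$$\sum_\lambda|A_{\lambda i}|\lesssim N^\beta\prod_{j\in\mathcal N_i}\frac C{r_{ij}}.$$

At most $1+|\mathcal N_i|\le2^{|\mathcal N_i|}$ design points share the lattice point $\mu(i)$. The Cauchy–Schwarz inequality gives

$$\Gamma:=\sum_\lambda\Big(\sum_i|A_{\lambda i}|\Big)^2\lesssim N^{2\beta}\sum_i\prod_{j\ne i}\Big(1+\frac{2C^2}{r_{ij}^2}\,\mathbf 1\{r_{ij}\le2\sqrt d\}\Big).$$

Given $X_i$, the factors in the product are independent. For $d\ge3$, each has expectation $1+O(N^{-d})=1+O(1/n)$. For $d=2$, let $\mathcal E$ be the event that all distances $|X_i-X_j|$ are at least $n^{-2}$. Its complement has probability $O(n^{-2})$. On $\mathcal E$ we may insert the indicator of $|X_i-X_j|\ge n^{-2}$ in each factor, whose expectation is then at most $1+O(N^{-2}\log n)=1+O(1/n)$. With $\mathcal E$ the sure event for $d\ge3$, we obtain in both cases

$$\mathrm E[\Gamma\,\mathbf 1_{\mathcal E}]\lesssim nN^{2\beta}.\tag{24}$$

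*The information.* Adding independent noise does not increase $d_H$, so we may take $\sigma=0$. Keep the design fixed, and write $W_i=W(X_i)$ and $\mathbf Y=(\Lambda_\theta(W_i))_{i\le n}$. Let $\theta_k=t$ vary in $[-1,1]$. Since $B$ has full row rank, $\mathbf Y$ has a compactly supported density that is smooth jointly in its argument and $t$. Denote the Fisher information for $t$ by $\mathcal I_k(t)$. Put

$$v_k(u)=\frac{a\psi_k(u)}{1+ta\psi_k'(u)},\qquad U_\lambda^k=\sum_iA_{\lambda i}v_k(W_i).$$

The functions $v_k$ have disjoint supports, with $|v_k|\lesssim a$ and $|v_k'|\lesssim a/h$.

Write $\partial_\lambda=\partial/\partial\zeta_\lambda$. Because $BA$ is the identity, $\sum_\lambda U_\lambda^k\,\partial_\lambda W_i=v_k(W_i)$. By the chain rule and integration by parts, every smooth $F$ therefore satisfies

$$\frac{\mathrm d}{\mathrm dt}\mathrm EF(\mathbf Y)=\mathrm E\sum_\lambda U_\lambda^k\,\partial_\lambda F(\mathbf Y)=\mathrm E[F(\mathbf Y)S_k],\qquad S_k=\sum_\lambda\big\{\Phi'(\zeta_\lambda)U_\lambda^k-\partial_\lambda U_\lambda^k\big\}.$$

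There are no boundary terms, since the prior density vanishes to infinite order at $\pm1$. It follows that the score is $\mathrm E[S_k\mid\mathbf Y]$, and that $\mathcal I_k(t)\le\mathrm ES_k^2$. Two more integrations by parts give

$$\mathrm ES_k^2=\mathrm E\sum_\lambda U_\lambda^k\,\partial_\lambda S_k=\mathrm E\sum_\lambda\Phi''(\zeta_\lambda)(U_\lambda^k)^2+\mathrm E\sum_{\lambda,\lambda'}\partial_\lambda U_{\lambda'}^k\,\partial_{\lambda'}U_\lambda^k.$$

The Jacobian matrix of $U^k$ is $A\,\mathrm{diag}(v_k'(W_i))\,B$. The last sum is the trace of its square, and so it equals $\sum_iv_k'(W_i)^2$.

Each $W_i$ lies in the support of at most one $v_k$. For every value of $\zeta$ we thus have

$$\sum_k(U_\lambda^k)^2\lesssim a^2\Big(\sum_i|A_{\lambda i}|\Big)^2,\qquad\sum_k\sum_iv_k'(W_i)^2\lesssim\frac{na^2}{h^2}.$$

Since $\mathrm E|\Phi''(\zeta_\lambda)|<\infty$, it follows that

$$\sum_k\mathcal I_k(t)\lesssim a^2\big(\Gamma+nh^{-2}\big).\tag{25}$$

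Given the design, the squared Hellinger distance between $\theta$ and $\theta^k$ is at most $\frac12\int_{-1}^1\mathcal I_k(t)\,\mathrm dt$, and it is always at most two. The law of the design does not depend on $\theta$, so $d_H^2(P_\theta,P_{\theta^k})$ is the expectation of this conditional squared distance. Now (24), (25) and $M\asymp1/h$ prove the lemma. ∎

**Proof of Corollary 3.** On half of the sample, compute the estimators of section 2 for $\sigma'=1,\frac12,\frac14,\dots$, down to the first value below $n^{-\beta/d}$. Restrict them to $J$ and truncate them to $[0,L^2]$. This gives $O(\log n)$ candidates $f_j$.

Let $\sigma'$ be the smallest of these values with $\sigma'\ge\sigma$. Then $\rho_n(\sigma')\lesssim\rho_n(\sigma)$. Either $\sigma'\le2\sigma$, in which case $\sigma e/\sigma'$ satisfies A3 with a larger constant, or $\sigma'\le h_n$, in which case Theorem 1(a) needs only its moments. So one candidate has $\mathrm{MISE}\lesssim\rho_n(\sigma)$.

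Let $\mathbb P_n$ be the empirical distribution of the remaining responses, and let $\hat f$ minimize $\|f_j\|^2-2\mathbb P_nf_j$, with norms taken on $J$. If $f_\circ$ is the candidate nearest to $f_Y$, then

$$\|\hat f-f_Y\|^2\le\|f_\circ-f_Y\|^2+2(\mathbb P_n-\mathrm P)(\hat f-f_\circ).$$

Since $f_Y\le L^2$, Bernstein's inequality shows that $(\mathbb P_n-\mathrm P)(f_j-f_\circ)\le\|f_j-f_\circ\|^2/8+Cx/n$ for all $j$, except with probability $O(e^{-x}\log n)$. On this event $\|\hat f-f_Y\|^2\le3\|f_\circ-f_Y\|^2+4Cx/n$. Integration over $x$ completes the proof. ∎

**Proof of Theorem 3.** We keep the notation of the proof of Theorem 2. Let $\tilde\psi$ be a derivative of $\psi$ of positive order, and let $0<a\le\varepsilon_0h^\nu$. Consider the density

$$q(y)=1+a\sum_k\theta_k\tilde\psi\Big(\frac{y-u_k}h\Big),\qquad0\le y\le1.$$

It is the density of $g(X)$ in a model satisfying A1 and A2. If $s\le\beta-1$, take $g(x)=x_1$ and $f_X(x)=q(x_1)$. Otherwise take $X$ uniform, and let $g(x)$ be the quantile function of $q$ evaluated at $x_1$. In both cases the law of the responses depends only on $q$ and the error distribution. For $\sigma\le h_n$, the argument for (19), with $\nu$ in place of $s$, therefore gives $R_n^Y\gtrsim h_n^{2\nu}$.

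Let $\sigma>h_n$. For a small constant $c_2$, put

$$h=c_2(\sigma^{2\alpha}/n)^{1/(2\alpha+2\nu+1)},\qquad T=\frac\sigma{100h}\ge\frac1{100c_2},\qquad\eta=\frac{T^{-\alpha}}2.$$

Take $a=\varepsilon_0h^\nu$, $\tilde\psi=\psi^{(\alpha+1)}$ and $f_e(u)=(1-\eta)f_0(u)+\eta Tf_0(Tu)$. This error density satisfies A3. Let $F(v)=f_0(v/100)/100$ and $F_T(v)=F(v/T)/T$. On $[0.3,0.7]$,

$$f_Y(y)=1+a\sum_k\theta_k\big\{\eta\,\tilde\psi*F+(1-\eta)\,\tilde\psi*F_T\big\}\Big(\frac{y-u_k}h\Big).$$

Outside this interval $f_Y$ does not depend on $\theta$.

The function $\tilde\psi*F_T=\psi*F_T^{(\alpha+1)}$ is $O(T^{-\alpha-2})$ and has support of length $O(T)$. Its total contribution to $f_Y$ is thus $O(a\eta/T)$. Now take $\omega=\tilde\psi*F/\|\tilde\psi*F\|_2$, which is supported in $[-2,2]$ and has integral zero. For small $c_2$,

$$\theta_k\langle f_Y,\omega_k\rangle\gtrsim a\eta h^{1/2},\qquad d_H^2(P_\theta,P_{\theta^k})\lesssim nha^2\eta^2\asymp c_2^{2\alpha+2\nu+1},$$

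where $P_\theta$ is now the law of the responses. By (17), $R_n^Y\gtrsim a^2\eta^2\asymp(nh)^{-1}$, which is (10). ∎

## References

Blanchet, J., Chen, H., Lu, Y. & Ying, L. (2023), 'When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality', *Advances in Neural Information Processing Systems* **36**.

Bott, A.-K., Felber, T. & Kohler, M. (2015), 'Estimation of a density in a simulation model', *Journal of Nonparametric Statistics* **27**, 271–285.

Chen, X. & Gao, W. Y. (2025), 'Thin sets are not equally thin: Minimax learning of submanifold integrals', arXiv:2507.12673.

Devroye, L., Felber, T. & Kohler, M. (2013), 'Estimation of a density using real and artificial data', *IEEE Transactions on Information Theory* **59**, 1917–1928.

Ditkowski, A., Fibich, G. & Sagiv, A. (2020), 'Density estimation in uncertainty propagation problems using a surrogate model', *SIAM/ASA Journal on Uncertainty Quantification* **8**, 261–300.

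Escanciano, J. C. & Jacho-Chávez, D. T. (2012), '$\sqrt n$-uniformly consistent density estimation in nonparametric regression models', *Journal of Econometrics* **167**, 305–316.

Frees, E. W. (1994), 'Estimating densities of functions of observations', *Journal of the American Statistical Association* **89**, 517–525.

Giles, M. B., Nagapetyan, T. & Ritter, K. (2015), 'Multilevel Monte Carlo approximation of distribution functions and densities', *SIAM/ASA Journal on Uncertainty Quantification* **3**, 267–295.

Giné, E. & Mason, D. M. (2007), 'On local U-statistic processes and the estimation of densities of functions of several sample variables', *Annals of Statistics* **35**, 1105–1145.

Gobet, E. (2001), 'Local asymptotic mixed normality property for elliptic diffusion: A Malliavin calculus approach', *Bernoulli* **7**, 899–912.

Krieg, D. & Sonnleitner, M. (2024), 'Random points are optimal for the approximation of Sobolev functions', *IMA Journal of Numerical Analysis* **44**, 1346–1371.

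Saavedra, A. & Cao, R. (2000), 'On the estimation of the marginal density of a moving average process', *The Canadian Journal of Statistics* **28**, 799–815.

Schick, A. & Wefelmeyer, W. (2004), 'Root n consistent density estimators for sums of independent random variables', *Journal of Nonparametric Statistics* **16**, 925–935.

Schick, A. & Wefelmeyer, W. (2013), 'Uniform convergence of convolution estimators for the response density in nonparametric regression', *Bernoulli* **19**, 2250–2276.

Støve, B. & Tjøstheim, D. (2007), 'A convolution estimator for the density of nonlinear regression observations', Working paper, Norwegian School of Economics and Business Administration.

Støve, B. & Tjøstheim, D. (2012), 'A convolution estimator for the density of nonlinear regression observations', *Scandinavian Journal of Statistics* **39**, 282–304.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

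Wang, L., Brown, L. D., Cai, T. T. & Levine, M. (2008), 'Effect of mean on variance function estimation in nonparametric regression', *Annals of Statistics* **36**, 646–664.
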